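# Exact risk of the horseshoe prior for isotonic probability vectors with many categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The horseshoe isotonic probability vector prior models a monotone outcome probability by cutting the predictor into $K$ categories and normalizing $K+1$ half-horseshoe weights. It is meant to be usable with $K$ comparable to the sample size $n$. This paper determines what such a choice costs. For every continuously differentiable, non-decreasing, non-affine curve with values in $(0,1)$, we find the asymptotic mean squared error of the posterior mean and median, including the constant. If the slope is positive everywhere, the error has exact order $(\log\log K/n)^{2/3}$. If the slope vanishes to order $q$ at a single point, then $\{2q/(6q+9)\}\log n$ is added to $\log\log K$, and this affects every part of the curve, however far from that point. The reason is that the posterior behaves as a straight line plus an optimally spaced staircase, and the flattest part of the curve sets the prior cost of every step. Sufficiently heavy-tailed stable weights remove both logarithmic factors.

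keywords: horseshoe; iterated logarithm; monotone; posterior contraction; quantization

## 1 Introduction

A Bayesian isotonic regression for a binary outcome can be built by grouping the predictor into ordered categories and placing a prior on the increments of the outcome probability. Ramsey (1972) used a Dirichlet prior. Boonstra et al. (2020) proposed normalized half-horseshoe weights instead (Carvalho et al., 2010; Piironen & Vehtari, 2017), and called the result the horseshoe isotonic probability vector (HSIPV) prior. They suggest that shrinkage allows the number of categories to be comparable to the sample size, and they use 29 categories for 58 patients. Their theorems concern the numerical size of the unnormalized weights. How accurately the curve is estimated with so many categories appears not to have been studied.

Upper bounds are available for other monotone priors. Salomond (2014) obtained the contraction rate $(\log n/n)^{1/3}$ for monotone densities, and Kim & Mak (2026) obtained it in regression with spike-and-slab increments on a fine grid. The projection-posteriors of Chakraborty & Ghosal (2021) attain that rate in empirical $L_2$, and the optimal rate $n^{-1/3}$ in $L_1$. Okano et al. (2024) used unnormalized half-horseshoe increments in Gaussian regression, and proved tail robustness and super-efficiency for a single increment. None of these results covers the HSIPV prior or gives an exact risk.

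This paper has three aims: (i) to find the exact risk under the HSIPV prior; (ii) to show that its logarithmic factor is set by the flattest part of the true curve; and (iii) to show that heavier tails can remove that factor. The main result is that, on every interval $U$, the posterior mean or median $\hat\xi$ of a curve $f$ satisfies

$$
E_0\int_U(\hat\xi-f)^2=\Big(\frac{L}{n}\Big)^{2/3}\Big[12^{-1/3}\int_U\{f(1-f)(f'-\min f')\}^{2/3}+o(1)\Big]. \tag{1}
$$

The minimum is over the whole range of the predictor, and $L$ is explicit. For a curve with positive slope and $K$ of order $n$, we have $L\sim\log\log n$.

Several ideas in the proof have earlier sources. Comparing prior masses to bound a posterior from both sides follows Ghosal et al. (2000) and Castillo (2008). The constant $1/12$ and the cube-root spacing of steps come from quantization theory (Bennett, 1948; Panter & Dite, 1951), and estimators with an explicit penalty per step were studied by Boysen et al. (2009). Aurzada & Dereich (2009) computed the cost of using jumps to offset a drift in small deviations of Lévy processes. They also met an iterated logarithm for Cauchy-type jumps, in a different regime.

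Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methods

Write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $1\{\cdot\}$ for an indicator. Write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from zero and infinity. Let $\Pi$ denote the prior, and let $P_0$ and $E_0$ refer to the true distribution of the data. The half-normal and half-Cauchy distributions are $\mathrm N^+$ and $\mathrm C^+$.

The data are independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in\{1,\dots,K\}$ and $Y_i\in\{0,1\}$. The model is $\Pr(Y_i=1\mid X_i=j)=\xi_j$, where

$$
\xi_j=d_1+\dots+d_j,\qquad d_j=\alpha_j\Big/\sum_{k=1}^{K+1}\alpha_k . \tag{2}
$$

Place the increment $d_j$ at $t_j=(j-1)/K$, $j=1,\dots,K+1$. We identify $\xi$ with the function $\xi(t)=\sum_j d_j1\{t_j\le t\}$ on $[0,1)$.

**Definition 1** (Boonstra et al., 2020) *The vector in (2) has the* HSIPV$(c)$ *distribution if $\tau,\lambda_1,\dots,\lambda_{K+1}$ are independent $\mathrm C^+(0,1)$ variables and, independently given these,*

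$$
\alpha_j\sim \mathrm N^+\Big(0,\frac{c^2\tau^2\lambda_j^2}{1+c^2\tau^2\lambda_j^2}\Big).
$$

The following assumption is in force throughout.

**Assumption 1**

a. *The curve $f:[0,1]\to(0,1)$ is non-decreasing and continuously differentiable. Under $P_0$, $X_i$ is uniform on $\{1,\dots,K\}$ and the outcome probabilities are $\xi_{0j}=f\{(j-1/2)/K\}$.*

b. *For some $b>2/3$, $n^b\le K\le\exp(n^{1/3})$. The hyperparameter $c=c_n$ is any sequence in $(0,1]$.*

Put $v=f(1-f)$ and $a_*=\min_{[0,1]}f'$.

### 2.1 The cost of a step

The rate depends on how steep a line can be subtracted from $f$ while leaving it nearly monotone.

**Definition 2** *For $a\ge0$, let $\Delta(a)$ be the $L_2$ distance from $t\mapsto f(t)-at$ to the set of non-decreasing functions. The admissible slope, the step cost and the rate are*

$$
a_n=\max\{a:\Delta(a)\le n^{-1/3}\},\qquad L=\log\Big(\frac{\log K}{a_n}\Big),\qquad \varepsilon=\Big(\frac Ln\Big)^{1/3}.
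$$

**Proposition 1** *We have $a_n\ge\max(a_*,n^{-1/3})$ and $a_n\to a_*$. Moreover:*

a. *If $a_*>0$, then $L=\log\log K+O(1)$.*

b. *Suppose the zeros of $f'$ form a finite, non-empty set $\{z_k\}$, with $f'(t)\asymp|t-z_k|^{q_k}$ near $z_k$. With $q=\max_kq_k$,*

$$
L=\log\log K+\frac{2q}{6q+9}\log n+O(1).
$$

c. *If $f$ is constant on an interval of positive length, then $L=\log\log K+\frac13\log n+O(1)$.*

The following heuristic explains the definition. Measured in units of $c\tau$, the ordinary weights have Cauchy-type tails, so they sum to about $K\log K$. If the total weight is $T$, they contribute a line of slope $a\approx K\log K/T$. A step of height $\varepsilon$ needs a weight $\varepsilon T$. The chance of finding one among $\varepsilon K$ consecutive categories is about $K/T\approx a/\log K$. Upward steps cannot cancel the line, so $a$ cannot much exceed $a_n$. Each step therefore has prior probability about $e^{-L}$, wherever it is placed.

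### 2.2 Posterior shape and risk

Call $d_j$ a *step* if $d_j>u$, where $u=\varepsilon/L^4$. Let $N(U)$ be the number of steps with $t_j\in U$. Define

$$
\rho=\Big\{\frac{(f'-a_*)^2}{12v}\Big\}^{1/3},\qquad J(U)=\int_U\rho .
$$

**Theorem 1** *Let $\xi\sim$* HSIPV$(c)$*. For every interval $U\subset[0,1]$ and $\eta>0$, the posterior probability of each of the following events tends to one in $P_0$ probability:*

a. $\displaystyle\sup_{t}\Big|\sum_jd_j1\{d_j\le u,\ t_j\le t\}-a_*t\Big|<\eta$;

b. $|\varepsilon N(U)-J(U)|<\eta$;

c. $\displaystyle\Big|\varepsilon^{-2}\int_U(\xi-f)^2-\int_Uv\rho\Big|<\eta$.

Thus a posterior draw is a line with the smallest slope of $f$, plus a staircase with $\rho(t)/\varepsilon$ steps per unit length. Unless $f$ is affine, $\varepsilon$ is the exact contraction rate. The hyperparameter $c$, which is intended to encode the anticipated number of jumps, has no first-order effect.

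One might hope that averaging the staircases would reduce the error. To first order it does not.

**Theorem 2** *Let $\xi\sim$* HSIPV$(c)$*, and let $\hat\xi$ be the posterior mean or the coordinatewise posterior median. Then:*

a. $E_0\int_0^1\mathrm{Var}\{\xi(t)\mid Y,X\}\,dt=o(\varepsilon^2)$.

b. *Equation (1) holds for every interval $U\subset[0,1]$.*

### 2.3 HSIPV versus stable weights

The factor $\log K$ arises because, under a Cauchy tail, weights of every order of magnitude contribute about equally to the total. This suggests trying a heavier tail.

**Definition 3** *For $0<\gamma<1$, the vector in (2) has the* STIPV$(\gamma)$ *distribution if the $\alpha_j$ are independent and positive with $E\exp(-s\alpha_j)=\exp(-s^\gamma)$.*

This is a finite-dimensional version of the normalized stable process of Kingman (1975). For $\gamma=1/2$ one may take $\alpha_j=Z_j^{-2}$, with $Z_j$ standard normal.

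**Theorem 3** *Let $\xi\sim$* STIPV$(\gamma)$*. If $\int_0^1(f')^{-\gamma/(1-\gamma)}<\infty$, then the posterior mean and median satisfy $E_0\|\hat\xi-f\|^2=O(n^{-2/3})$.*

The condition holds for every $\gamma$ in case a of Proposition 1, and for $\gamma<1/(q+1)$ in case b. In those cases the logarithmic factor in (1) is therefore not forced by the fine grid or by normalization. The condition excludes plateaus.

## 3 Examples

Take $K\asymp n$ and a logistic curve $f(t)=\{1+\exp(-\theta_0-\theta_1t)\}^{-1}$ with $\theta_1>0$. Then $f'=\theta_1v$, and the risk on $U=[1/2,1]$ is asymptotic to

$$
12^{-1/3}\Big(\frac{\theta_1\log\log n}{n}\Big)^{2/3}\int_U\Big\{v\Big(v-\min_{[0,1]}v\Big)\Big\}^{2/3}.
$$

Now alter $f$ on $[0,0.01]$ only, so that $f'(t)\asymp t$ near zero and $f'>0$ elsewhere. The distribution of the data in $U$ is unchanged, but the risk on $U$ becomes asymptotic to

$$
12^{-1/3}\Big(\frac{2\theta_1\log n}{15n}\Big)^{2/3}\int_Uv^{4/3}.
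$$

If the altered curve is constant near zero, as with a threshold dose, then $2/15$ becomes $1/3$. A change at the lowest doses thus multiplies the risk at the highest doses by an unbounded factor.

The simulations of Boonstra et al. (2020, Table 3) also show a sensitivity to flat stretches. At $n=320$, the root mean squared errors of HSIPV and ordinary isotonic regression are 0.049 and 0.062 for a linear curve. For a curve with near-plateaus they are 0.054 and 0.047. That study has $K=10$, so it does not test our asymptotic formula.

## 4 Discussion

For curves with positive slope, the results support using the HSIPV prior with many categories: the risk exceeds the minimax order $n^{-2/3}$ only by a factor $(\log\log K)^{2/3}$. That guarantee is fragile. One stationary point of finite order turns the iterated logarithm into an ordinary one along the whole curve.

The results are first-order limits, and convergence may be slow when $L\sim\log\log n$. For affine curves the constant in (1) vanishes, and we obtain only $o(\varepsilon^2)$. We have not treated coarser grids or curves that reach 0 or 1.

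## Appendix

Throughout, $n$ is large. The constant $C$ may change from line to line but does not depend on $n$, $c$ or $\tau$. We repeatedly use the following fact. If $|\phi(s)-\phi(t)|\ge k|s-t|$ on an interval of length $\ell$, then on that interval

$$
\int\phi^2\ge\frac1{2\ell}\iint\{\phi(s)-\phi(t)\}^2\,ds\,dt\ge\frac{k^2\ell^3}{12}. \tag{3}
$$

### A.1 Proof of Proposition 1

The function $\Delta$ is the distance to a closed convex set along a line, so it is convex and continuous. It vanishes exactly on $[0,a_*]$, and comparison with $f$ gives $\Delta(a)\le a$. This proves the opening claims and part a. On a plateau, (3) gives $\Delta(a)\ge a/C$, which proves part c.

For part b it suffices to show that $\Delta(a)^2\asymp a^{2+3/q}$ as $a\downarrow0$. We have $f'\le a/2$ on an interval of length at least $a^{1/q}/C$, so (3) gives the lower bound.

For the upper bound, put $h(t)=f(t)-at$ and $g(t)=\max_{s\le t}h(s)$. Then

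$$
0\le g-h\le\int_0^1(a-f')_+\le Ca^{1+1/q}.
$$

If $g(t)>h(t)$, the average of $f'$ over some interval $[s,t]$ is less than $a$. Let $r$ be the distance from $t$ to the nearest zero of $f'$. There are finitely many zeros, so at least half of $[s,t]$ lies at distance at least $r/C$ from all of them. The average is therefore at least $r^q/C$, which forces $r\le Ca^{1/q}$. Hence $\{g>h\}$ has measure at most $Ca^{1/q}$, and $\|g-h\|^2\le Ca^{2+3/q}$. ∎

### A.2 Lemmas for Theorem 1

Put $\Lambda=n\varepsilon^2=L/\varepsilon$. By Proposition 1 and Assumption 1,

$$
L\to\infty,\qquad e^L\le n^{2/3}\le K,\qquad \log K=o(\Lambda),\qquad \sup|\xi_0-f|=O(1/K)=o(\varepsilon).
$$

Call a probability *negligible* if it is at most $\exp(-\omega_n\Lambda)$ for some $\omega_n\to\infty$. Define $D(U)=\int_U(\xi-f)^2/(2v)$. We omit the argument of $D$, $N$ and $J$ when it is $[0,1]$.

Partition $\{1,\dots,K+1\}$ into $\lceil\Lambda\rceil$ *cells* $I$ of consecutive indices, with sizes differing by at most one. Put $\sigma=c\tau$, $B=\max(1,1/\sigma)$, $W_j=\alpha_j/\min(\sigma,1)$ and $T=\sum_jW_j$. Then $d_j=W_j/T$, and the $W_j$ are independent and identically distributed given $\sigma$.

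**Lemma 1** *Conditionally on $\sigma$:*

a. $\Pr(W_j\ge1)\ge1/C$ *and* $\Pr(W_j>x)\le2\exp\{-x^2/(2B^2)\}$.

b. *If $\sigma\le1$, then $\Pr(W_j>x)\le1/x$, and the density of $W_j$ is at least $1/(Cx^2)$ for $1\le x\le B$.*

**Proof.** Write $W_j=|Z_j|s(\lambda_j)$, where $Z_j$ is standard normal and $s(\lambda)=\max(\sigma,1)\lambda(1+\sigma^2\lambda^2)^{-1/2}$. We have $\min(\lambda,B)/\sqrt2\le s(\lambda)\le B$, which gives part a.

If $\sigma\le1$, then $s(\lambda)\le\lambda$, so $\Pr(W_j>x)\le2E|Z_j|/(\pi x)\le1/x$. For $1\le x\le B$, the event $\lambda_j\in[x,2x]$ has probability at least $1/(Cx)$. On it $s(\lambda_j)\in[x/\sqrt2,2x]$, so the conditional density at $x$ is at least $1/(Cx)$. ∎

**Lemma 2** *For fixed $M,y>0$,*

$$
\Pi(\|\xi-f\|\le M\varepsilon,\ \varepsilon N\ge y)\le\exp[-\{y-o(1)\}\Lambda].
$$

**Proof.** We condition on $\sigma$ and obtain bounds uniform in it. Choose $\kappa>0$ with $b(1-2\kappa)=2/3$, so that $K^{1-\kappa}\ge K^\kappa n^{2/3}$. We claim that there is a non-random $x$ with

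$$
\Pr(W_j>x)\le p:=CL^{13/3}e^{-L}/(\varepsilon K)
$$

such that, on $\{\|\xi-f\|\le M\varepsilon\}$ and outside an event of negligible probability, every step has $W_j>x$.

First suppose $B\ge K^\kappa$. Lemma 1b gives $E\min(W_j,K^\kappa)\ge2k_0\log K$ for a constant $k_0>0$. By the multiplicative Chernoff bound, the inequality $\sum_{j\in I}W_j\ge k_0|I|\log K$ fails for a given cell with probability at most

$$
\exp\{-K^{1-\kappa}/(C\Lambda)\}\le\exp\{-\Lambda K^\kappa/(CL^{4/3})\}.
$$

We may therefore assume that it holds for all cells.

Put $a'=k_0K\log K/T$, so that $a'\le1$. Choose $d_j'\in[0,d_j]$ with $\sum_{j\in I}d_j'=a'|I|/K$ in every cell. The cumulative function $\xi'$ of these increments is within $C/\Lambda=o(\varepsilon)$ of $a't$, and $\xi-\xi'$ is non-decreasing. Thus $\|\xi-f\|\le M\varepsilon$ implies

$$
\Delta(a')\le(M+1)\varepsilon=(M+1)L^{1/3}n^{-1/3}.
$$

Since $\Delta$ is convex and $\Delta(0)=0$, we get $a'\le(M+1)L^{1/3}a_n$. Hence $T\ge Ke^L/(CL^{1/3})$, and every step has $W_j>x:=\varepsilon Ke^L/(CL^{13/3})$. Lemma 1b gives the claim.

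Now suppose $B<K^\kappa$. By Lemma 1a and the Chernoff bound, $T\ge K/C$ except with probability $e^{-K/C}$, which is negligible. Every step then has $W_j>x:=uK/C$. Since $x/B\ge K^\kappa$, we have $\Pr(W_j>x)\le2\exp(-K^{2\kappa}/2)\le p$. This proves the claim.

Finally, with $k=\lceil y/\varepsilon\rceil$, the probability that at least $k$ weights exceed $x$ is at most

$$
\{e(K+1)p/k\}^k\le(CL^{13/3}e^{-L}/y)^k=\exp[-\{y-o(1)\}\Lambda].\qquad∎
$$

Next let $d_j^-=d_j1\{d_j\le u\}$, and define

$$
a(\xi)=\sum_jd_j^-,\qquad e_I=\sum_{j\in I}d_j^--\frac{a(\xi)|I|}{K+1}.
$$

Call $\xi$ *regular* if $\sum_I|e_I|\le2/L$.

**Lemma 3** *The prior probability that $\xi$ is not regular is negligible.*

**Proof.** The increments are exchangeable. Given their unordered values, the $d_j^-$ in a fixed union of cells are a sample without replacement. By Hoeffding (1963, Theorem 4), the moment generating function of their sum is at most that for sampling with replacement. With replacement, the terms lie in $[0,u]$ and the sum has variance at most $u$.

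Bernstein's bound shows that the sum of $e_I$ over the union exceeds $1/L$ with probability at most $\exp\{-1/(3uL^2)\}=\exp(-L\Lambda/3)$. There are $2^{\lceil\Lambda\rceil}$ unions. Since $\sum_Ie_I=0$, the largest of these sums is $\frac12\sum_I|e_I|$. ∎

Write $\xi(t)=a(\xi)t+S(t)+R(t)$, where $S$ is the cumulative sum of the steps. Separating complete cells from at most two incomplete ones gives, for every interval $Q$,

$$
\sup_{s,t\in Q}|R(t)-R(s)|\le\sum_{I\text{ meets }Q}|e_I|+C/\Lambda. \tag{4}
$$

Here $I$ meets $Q$ if $t_j\in Q$ for some $j\in I$. Since $|R(0)|\le u$, regularity implies $\sup|R|=O(1/L)$.

**Lemma 4** *Consider a deterministic sequence of regular $\xi$ with $\|\xi-f\|=O(\varepsilon)$ and $a(\xi)\to a$. Then $a\le a_*$, and for every interval $U$ and $\beta>0$,*

$$
\liminf\{\beta D(U)/\varepsilon^2+\varepsilon N(U)\}\ge\tfrac32\beta^{1/3}\int_U\rho_a,\qquad \rho_a=\Big\{\frac{(f'-a)^2}{12v}\Big\}^{1/3}.
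$$

**Proof.** The function $f(t)-at$ is the $L_2$ limit of the non-decreasing functions $S$, so $a\le a_*$.

Fix $M>0$ and partition $U$ into intervals $Q$ of equal length $\ell\sim M\varepsilon$. Each cell meets at most two of them, so by (4) the oscillations of $R$ on them sum to $O(1/L)$. Discard those on which the oscillation exceeds $\varepsilon/\sqrt L$. Their total length is $O(L^{-1/2})$.

For a remaining $Q$, put $s_Q=\{\inf_Qf'-a(\xi)\}_+$ and $v_Q=\sup_Qv$. The steps cut $Q$ into at most $N(Q)+1$ pieces on which $S$ is constant. Replace $R$ by a constant on $Q$, apply (3) on each piece, and use the convexity of the cube. This gives

$$
\Big\{\int_Q(\xi-f)^2\Big\}^{1/2}\ge\frac{s_Q\ell^{3/2}}{\sqrt{12}\,\{N(Q)+1\}}-\frac{\varepsilon\ell^{1/2}}{\sqrt L}.
$$

With $x=\varepsilon\{N(Q)+1\}/\ell$, it follows that, uniformly in $Q$,

$$
\frac{\beta D(Q)}{\varepsilon^2}+\varepsilon\{N(Q)+1\}\ge\ell\Big(\frac{\beta s_Q^2}{24v_Qx^2}+x\Big)-o(\varepsilon)\ge\frac{3\ell}2\Big(\frac{\beta s_Q^2}{12v_Q}\Big)^{1/3}-o(\varepsilon).
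$$

Sum over $Q$. The right side converges to $\frac32\beta^{1/3}\int_U\rho_a$, and the added ones on the left contribute at most $1/M+o(1)$. Let $M\to\infty$. ∎

**Lemma 5** *For fixed $\eta>0$ and all large $n$,*

$$
\Pi\{\sup|\xi-f|\le\eta,\ D\le(J/2+\eta)\varepsilon^2\}\ge\exp\{-(J+2\eta)\Lambda\}.
$$

**Proof.** Constants in this proof may depend on $\eta$.

*The target staircase.* Put $h(t)=f(t)-a_nt$ and let $g$ be its projection onto the non-decreasing functions, so that $\|h-g\|\le n^{-1/3}=o(\varepsilon)$. The projection is the derivative of the greatest convex minorant of $\int_0^th$. Hence $\int_0^t(h-g)$ is non-negative and vanishes at every interior point of increase of $g$. At such a point, one-sided differentiation gives $g(t+)\le h(t)\le g(t-)$. So $g$ is continuous and equals $h$ at its points of increase. Using the first and last such points in $[s,t]$, we obtain

$$
0\le g(t)-g(s)\le\int_s^t(f'-a_*). \tag{5}
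$$

In particular $h-g$ is Lipschitz uniformly in $n$, so $\sup|h-g|\to0$.

Let $m=\lceil(J+\eta)/\varepsilon\rceil$. Choose knots $0=x_0<\dots<x_m=1$ that divide $\int(\rho+\eta)$ equally. Then $x_k-x_{k-1}\sim\varepsilon/\{\rho(x_k)+\eta\}$ uniformly in $k$. Put $r=\varepsilon/L$. On $[x_{k-1},x_k)$, let $G$ equal $g_k$, the midpoint value of $g$ rounded down to a multiple of $2r$. By (5),

$$
\int\frac{(G-g)^2}{2v}\le\varepsilon^2\int\frac{(f'-a_*)^2}{24v(\rho+\eta)^2}+o(\varepsilon^2)\le\{J/2+o(1)\}\varepsilon^2. \tag{6}
$$

Every non-zero jump of $G$ lies in $[2r,C\varepsilon]$. Also $g_1\to f(0)>0$ and $1-a_n-g_m\to1-f(1)>0$.

*The small weights.* The event $\sigma\le K^{-3}$ has probability at least $K^{-3}/2=e^{-o(\Lambda)}$. Fix such a $\sigma$. Put $z=K\varepsilon/\sqrt L$, so that $K^{1/2}\le z\le K$. Let $V_1,\dots,V_{K+1}$ be independent, with the law of $W_j$ given $W_j\le z$. By Lemma 1b they have mean $\mu\asymp\log K$ and variance of order $z$, and

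$$
\Pr(W_j\le z)^{K+1}\ge\exp(-3\sqrt L/\varepsilon)=e^{-o(\Lambda)}.
$$

Let $\mathcal E$ be the event that $\max_k|\sum_{j\le k}(V_j-\mu)|\le2K\varepsilon$. Split the indices into $\lceil1/\varepsilon\rceil$ nearly equal runs. A run sum has standard deviation of order $K\varepsilon L^{-1/4}$, which is much larger than $z$ and much smaller than $K\varepsilon$. By the Berry–Esseen and Kolmogorov inequalities, with probability at least $1/3$ the centered run sum has a prescribed sign and all its partial sums lie in $[-K\varepsilon,K\varepsilon]$. Prescribing each time the sign opposite to the accumulated sum gives $\Pr(\mathcal E)\ge3^{-\lceil1/\varepsilon\rceil}=e^{-o(\Lambda)}$.

*The large weights.* Put $T_0=K\mu/a_n\asymp Ke^L$. Then $z<rT_0$ and $3T_0\le K^3\le B$. Form a set $P$ of indices, each with a target level:

- index $1$, with level $g_1$;
- for each $k<m$ with $g_{k+1}>g_k$, one index $j$ with $t_j\in[x_k,x_k+r]$, with level $g_{k+1}$;
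- index $K+1$, with level $1-a_n$.

The windows are disjoint, and each offers at least $rK/2$ choices.

Conditionally on $W_j\le z$ for all $j\notin P$, we may take $W_j=V_j$ for those $j$, with $(W_j)_{j\in P}$ independent of $V$. Require $\mathcal E$. Require also, successively for each $j\in P$, that

$$
T_0^{-1}\sum_{i\in P,\ i\le j}(W_i-V_i)
$$

lie between the level of $j$ and that level plus $r$. Given $V$ and the earlier weights, this confines $W_j$ to an interval of length $rT_0$. For an interior index the interval lies in $[rT_0,C\varepsilon T_0]$, so by Lemma 1b it has probability at least $r/(C\varepsilon^2T_0)$. For each of the two end indices it lies in $[rT_0,3T_0]$ and has probability at least $K^{-4}$.

These requirements force $P=\{j:W_j>z\}$, so different sets $P$ give disjoint events. On summing over $P$, each of the at most $m$ windows contributes a factor of at least

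$$
\frac{rK}2\cdot\frac r{C\varepsilon^2T_0}\ge\frac{e^{-L}}{CL^2}.
$$

The total probability is at least $e^{-o(\Lambda)}\{e^{-L}/(CL^2)\}^m=\exp[-\{J+\eta+o(1)\}\Lambda]$.

*The resulting curve.* On these events the cumulative sum of $V_j/T_0$ is $a_nt+o(\varepsilon)$, and $T/T_0=1+o(\varepsilon)$. Therefore $\xi(t)=a_nt+\tilde G(t)+o(\varepsilon)$ uniformly, where $\tilde G$ is $G$ with each jump moved by at most $r$. We have $\sup|\tilde G-G|\le C\varepsilon$ and $\|\tilde G-G\|^2\le Cmr\varepsilon^2=o(\varepsilon^2)$. The lemma follows from (6) and

$$
\xi-f=(\tilde G-G)+(G-g)+(g-h)+o(\varepsilon).\qquad∎
$$

**Lemma 6** *Let $\phi(x,y,p)$ be Lipschitz in $p\in[0,1]$, uniformly in $x$, $y$ and $n$, with $\phi(x,y,\xi_{0x})=0$. Put $\phi_\xi(x,y)=\phi(x,y,\xi_x)$. For every $\eta>0$ there is an $M$ such that, if $r\ge Mn^{-1/3}$, then with $P_0$ probability at least $1-2\exp(-nr^2/M)$,*

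$$
\Big|\sum_{i=1}^n\{\phi_\xi(X_i,Y_i)-E_0\phi_\xi\}\Big|\le\eta n(\|\xi-\xi_0\|^2+r^2)
$$

*for all isotonic probability vectors $\xi$.*

**Proof.** Let $\Psi(s)$ be the supremum of the left side over $\|\xi-\xi_0\|\le s$. Monotone functions into $[0,1]$ have $L_2$ bracketing entropy at most $C/\delta$ at radius $\delta$, under any probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5). By the Lipschitz condition the same holds for the $\phi_\xi$, so their bracketing integral $\mathcal J$ up to radius $Cs$ is at most $C\sqrt s$ for $s\le1$.

For a uniformly bounded class of $L_2$ radius $Cs$, Lemma 3.4.2 of that book gives $E_0\Psi(s)\le C(\sqrt n\,\mathcal J+\mathcal J^2/s^2)$. Hence $E_0\Psi(s)\le C(\sqrt{ns}+1/s)$, and this persists for $s>1$ because $\Psi(s)=\Psi(1)$.

Talagrand's inequality (Bousquet, 2002) gives $\Psi(s)\le2E_0\Psi(s)+C(s\sqrt{nx}+x)$ with probability at least $1-e^{-x}$. Take $x=ns^2/M$. For $M$ large and $s\ge Mn^{-1/3}$, the bound is at most $\eta ns^2/4$. A union bound over $s=2^kr$, $k\ge0$, completes the proof. ∎

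### A.3 Proof of Theorem 1

*The likelihood.* The likelihood ratio of $\xi$ to $\xi_0$ is $\mathcal L(\xi)=\prod_i\{1+\zeta_\xi(X_i,Y_i)\}$, where

$$
\zeta_\xi(x,y)=\frac{(y-\xi_{0x})(\xi_x-\xi_{0x})}{\xi_{0x}(1-\xi_{0x})}\in[-1,C].
$$

Let $\psi(\zeta)=\log(1+\zeta)$ for $\zeta\ge-1/2$, extended to the left by its tangent. Then $\psi$ is Lipschitz and $\psi(\zeta)\ge\log(1+\zeta)$. On $[-1,C]$, the function $\zeta-\psi(\zeta)$ is of exact order $\zeta^2$ and equals $\zeta^2/2+O(|\zeta|^3)$.

Let $w(t)$ be the conditional expectation of $-\psi(\zeta_\xi)$ given the category containing $t$. Put $H(U)=\int_Uw$ and $H=H([0,1])$. Since $\zeta_\xi$ has conditional mean zero,

$$
w\asymp(\xi-\xi_0)^2,\qquad w=\frac{(\xi-\xi_0)^2}{2\xi_0(1-\xi_0)}\{1+O(|\xi-\xi_0|)\}. \tag{7}
$$

Fix a small $\eta>0$. By Lemma 6, outside an event of probability $2\exp(-\Lambda/M)$,

$$
\Big|\sum_i\psi\{\zeta_\xi(X_i,Y_i)\}+nH\Big|\le\eta n(H+\varepsilon^2)\quad\text{for all }\xi. \tag{8}
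$$

*Posterior concentration.* For $0<\delta\le1$, let

$$
\mathcal G(\delta)=\{\xi\text{ regular}:\ H/\varepsilon^2+\varepsilon N\le3J/2+\delta\}.
$$

Assume (8). The constants $C$ below do not depend on $\eta$. On the set in Lemma 5 we have $\psi(\zeta_\xi)=\log(1+\zeta_\xi)$ and, by (7), $H\le(J/2+C\eta)\varepsilon^2$. Hence

$$
\int\mathcal L\,d\Pi\ge\exp\{-(3J/2+C\eta)\Lambda\}.
$$

We cover the complement of $\mathcal G(\delta)$ by three kinds of sets.

- Where $\xi$ is not regular, $\mathcal L\le e^{\eta\Lambda}$ and the prior mass is negligible by Lemma 3.
- Where $H/\varepsilon^2>3J/2+\delta$, we have $\mathcal L\le\exp\{-(3J/2+\delta-C\eta)\Lambda\}$.
- The rest lies in finitely many slices $k\eta\le H/\varepsilon^2<(k+1)\eta$. On such a slice, $\mathcal L\le\exp\{-(k\eta-C\eta)\Lambda\}$, $\|\xi-f\|\le C\varepsilon$ and $\varepsilon N\ge y:=3J/2+\delta-(k+1)\eta$. The prior mass is at most $\exp[-\{y-o(1)\}\Lambda]$, by Lemma 2 if $y>0$ and trivially otherwise.

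The integral of $\mathcal L$ over the complement is therefore at most $\exp\{-(3J/2+\delta-C\eta)\Lambda\}$. Taking $\eta$ small relative to $\delta$ shows that its expected posterior probability is exponentially small in $\Lambda\ge n^{1/3}$. By a diagonal argument there are $\delta_n\to0$ with

$$
E_0\Pr\{\xi\notin\mathcal G(\delta_n)\mid Y,X\}\le1/n. \tag{9}
$$

*The limits.* It remains to prove that the quantities in parts a–c tend to zero along every deterministic sequence $\xi\in\mathcal G(\delta_n)$. This gives uniform convergence on these sets.

For such a sequence $\|\xi-f\|=O(\varepsilon)$. By monotonicity, $\xi\to f$ uniformly on each compact interval $U'\subset(0,1)$. So (7) gives $H(U')=D(U')+o(\varepsilon^2)$. Pass to a subsequence with $a(\xi)\to a$. Applying Lemma 4 to intervals $U'$ that exhaust the interior of $U$, we get

$$
\liminf\{\beta H(U)/\varepsilon^2+\varepsilon N(U)\}\ge\tfrac32\beta^{1/3}\int_U\rho_a \tag{10}
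$$

for every interval $U$ and $\beta>0$.

Taking $U=[0,1]$ and $\beta=1$ gives $\int\rho_a\le J$. Since $a\le a_*$, this forces $a=a_*$. Together with (4), this proves part a.

Next apply (10) with $\beta=1$ to $U$ and to the components of its complement. The lower bounds add up to the upper bound $3J/2$, so

$$
H(U)/\varepsilon^2+\varepsilon N(U)\to\tfrac32J(U).
$$

If $x$ is a limit point of $H(U)/\varepsilon^2$, then (10) gives $(\beta-1)x\ge\frac32(\beta^{1/3}-1)J(U)$ for all $\beta>0$. Letting $\beta\to1$ from both sides yields $x=J(U)/2$. Hence $\varepsilon N(U)\to J(U)$, which is part b.

We have also shown that $D(U')/\varepsilon^2\to J(U')/2$ for compact intervals $U'\subset(0,1)$. Subdividing $U'$ and using the continuity of $v$ gives part c for these intervals. By the first relation in (7), end intervals of length $\ell$ contribute at most $C\ell+o(1)$ to $\varepsilon^{-2}\int(\xi-f)^2$. Part c follows for every $U$. ∎

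### A.4 Proof of Theorem 2

The loss is bounded by one and $1/n=o(\varepsilon^2)$. So (9) and the uniform convergence on $\mathcal G(\delta_n)$ give

$$
E_0E\Big\{\int_U(\xi-f)^2\,\Big|\,Y,X\Big\}=\varepsilon^2\Big\{\int_Uv\rho+o(1)\Big\}. \tag{11}
$$

For part a we use a Bernoulli form of Stein's covariance identity (see Efron, 2004). Let $\bar\xi_x$ and $s_x^2$ be the posterior mean and variance of $\xi_x$. Add one observation, keep the same prior, and call the new posterior mean $\bar\xi^+$. Replacing $n$ by $n+1$ in the likelihood changes the exponents in Section A.3 only by factors $1+O(1/n)$. Thus (11) still holds, and Jensen's inequality gives $E_0\|\bar\xi^+-\xi_0\|^2=O(\varepsilon^2)$.

If $X_{n+1}=x$, Bayes' rule gives

$$
\bar\xi_x^+=\begin{cases}\bar\xi_x+s_x^2/\bar\xi_x,&Y_{n+1}=1,\\ \bar\xi_x-s_x^2/(1-\bar\xi_x),&Y_{n+1}=0.\end{cases}
$$

Given the first $n$ observations and $X_{n+1}=x$, the expectation of $(Y_{n+1}-\xi_{0x})(\bar\xi_x^+-\xi_{0x})$ is therefore

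$$
\frac{\xi_{0x}(1-\xi_{0x})}{\bar\xi_x(1-\bar\xi_x)}\,s_x^2\ge s_x^2/C.
$$

Since $\bar\xi^+$ is symmetric in the $n+1$ observations,

$$
E_0\frac1K\sum_xs_x^2\le\frac C{n+1}E_0\sum_{i=1}^{n+1}(Y_i-\xi_{0X_i})(\bar\xi^+_{X_i}-\xi_{0X_i}).
$$

The vector $\bar\xi^+$ is isotonic. Apply Lemma 6 with $r=\varepsilon$ and $\phi(x,y,p)=(y-\xi_{0x})(p-\xi_{0x})$, for which $E_0\phi_\xi=0$. It bounds the right side by

$$
C\eta(E_0\|\bar\xi^+-\xi_0\|^2+\varepsilon^2)+Ce^{-\Lambda/M}.
$$

As $\eta$ is arbitrary, part a follows.

The left side of (11) is the risk of $\bar\xi$ on $U$ plus the expected integrated posterior variance. Also $v\rho=12^{-1/3}\{v(f'-a_*)\}^{2/3}$. This proves (1) for the mean. A median is within one standard deviation of the mean, so part a gives (1) for the median as well. ∎

### A.5 Proof of Theorem 3

Put $p=\gamma/(1-\gamma)$. A positive $\gamma$-stable variable has a positive continuous density on $(0,\infty)$, of order $x^{-1-\gamma}$ at infinity. Its lower tail satisfies $-\log\Pr(\alpha_j\le x)\asymp x^{-p}$ as $x\downarrow0$ (see Aurzada & Dereich, 2009, equation 6).

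Let $m=\lceil n^{1/3}\rceil$ and $T_0=m(K/m)^{1/\gamma}$. Split $\{2,\dots,K\}$ into $m$ nearly equal runs. Let $S_k$ be $m/T_0$ times the sum of the $\alpha_j$ in run $k$. The $S_k$ are independent stable variables whose scales tend uniformly to one. Let $s_k$ be $m$ times the increase of $\xi_0$ over that run. Then $s_k\le C_1$ for a constant $C_1$, and Jensen's inequality gives

$$
\sum_ks_k^{-p}\le Cm\int_0^1(f')^{-p}\le Cm.
$$

Successively require $S_k\le s_k$ if $\sum_{i<k}(S_i-s_i)>0$, and $S_k\in[C_1,C_1+1]$ otherwise. All these partial sums then stay in $[-C_1,C_1+1]$. The requirements have probability at least $\prod_k\exp\{-C(1+s_k^{-p})\}\ge e^{-Cm}$.

Require also that $\alpha_1/T_0$ and $\alpha_{K+1}/T_0$ lie within $1/m$ of $\xi_{01}$ and $1-\xi_{0K}$, respectively. This has probability at least $K^{-4}\ge e^{-4m}$. The total weight is then $T_0\{1+O(1/m)\}$. Hence $\xi-\xi_0=O(1/m)$ at the ends of the runs, and everywhere by monotonicity. We conclude that

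$$
\Pi(\sup|\xi-\xi_0|\le Cn^{-1/3})\ge\exp(-Cn^{1/3}).
$$

By Lemma 6, (8) holds with $\eta=1/2$ and with $\varepsilon$ replaced by a large multiple of $n^{-1/3}$, except with probability $2\exp(-n^{1/3}/C)$. In that case $\int\mathcal L\,d\Pi\ge\exp(-Cn^{1/3})$, while $\mathcal L\le\exp(-nH/2+Cn^{1/3})$ for all $\xi$. For a large constant $C_2$, the posterior probability of $H>C_2n^{-2/3}$ is therefore at most $\exp(-n^{1/3})$.

By (7), $E_0E(\|\xi-f\|^2\mid Y,X)=O(n^{-2/3})$. This bounds both the risk of the posterior mean and the expected integrated posterior variance, and hence the risk of the median. ∎
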